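\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.8in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\title{The Lindblad gap controls quantum state diffusion only up to dimension three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A Lindbladian has two relaxation rates: the gap of the master equation, which governs the density matrix, and the gap of its quantum state diffusion, which governs the whole ensemble of pure states. The second never exceeds the first. We show that they are comparable, uniformly over all Hamiltonians and jump operators, if and only if the Hilbert space has dimension at most three. For a qubit, the ensemble relaxes in Wasserstein distance at no less than $3/4$ of the Lindblad gap, and this constant is attained. For a qutrit the same holds with a universal positive constant. The proof combines a gauge special to low dimensions with a Liouville-type rigidity lemma for linear equations with complex noise. In every dimension $d\ge4$ we construct elliptic examples whose Lindblad gap is at least one and whose diffusion has an arbitrarily small spectral gap. As an application, in the elliptic setting we prove that the reverse diffusion forgets its stationary prior at exactly twice the gap of the diffusion. The Lindblad gap therefore guarantees a rate for the generative model for qubits and qutrits, and guarantees none for two qubits.
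\end{abstract}

\section{Introduction}\label{sec: intro}
A Markovian open quantum system approaches equilibrium at a rate set by the spectral gap of its Lindbladian $\cL$. When the environment is observed by heterodyne detection, the system instead follows a random trajectory of pure states, described by quantum state diffusion \cite{gisin}. This is a classical diffusion on $\mathbb{CP}^{d-1}$, with a generator $\cW$ and a gap of its own. The first gap is read from a $d^2\times d^2$ matrix. The second belongs to a partial differential operator which is usually not self-adjoint, and it involves all the moments of the ensemble.

The second gap has acquired a practical meaning since the diffusion was reversed and turned into a generative model, by Bompais, Gu\c{t}\u{a} and Garrahan \cite{bgg} and by Vu and Rebentrost \cite{vr}. It fixes how long the forward process must run before its law can be replaced by the stationary one. Vu and Rebentrost find that the two gaps agree for the depolarizing channel, note that $\gap(\cW)\le\gap(\cL)$ in general, and leave the gap of other channels open. We ask about the opposite inequality: how much more slowly than its density matrix can the ensemble relax? In other words, what is
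\begin{align}
    c_d := \inf\Big\{\frac{\gap(\cW)}{\gap(\cL)}\ :\ \cL\text{ a Lindbladian on }\C^d,\ \gap(\cL)>0\Big\}\,?
\end{align}
No bound is placed on the Hamiltonian or on the jump operators, so the infimum includes systems with widely separated time scales. For degenerate noise, $\gap(\cW)$ denotes the rate of convergence in Wasserstein distance (Definition \ref{def: gap}). Our answer is
\begin{align}
    c_2 = \frac34,\qquad c_3>0,\qquad c_d = 0\quad\text{for all }d\ge4 .
\end{align}

The starting point is that a mode of the ensemble which is invisible in the density matrix decays at least as fast as the measurement purifies a mixed state (Proposition \ref{prop: sandwich}). For a qubit the purification rate is explicit, and this gives the sharp constant (Theorem \ref{thm: qubit}). For a qutrit, we shift each jump operator by the middle eigenvalues of its real and imaginary parts. Squared areas in the Hilbert space then become supermartingales (Lemma \ref{lem: gauge}). If purification is slow, they are almost constant, and a rigidity lemma forces their evolution to be almost deterministic (Lemma \ref{lem: rigidity}). This produces a slow mode of the Lindbladian (Theorem \ref{thm: qutrit}).

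In dimension four there is room for a strongly monitored qubit, which acts as a classical switch and applies random unitaries to a second qubit. The density matrix then relaxes while the ensemble keeps a memory of its initial state. A fixed point formula for the trace of $e^{t\cW}$ turns this picture into a bound on the spectral gap (Theorem \ref{thm: four}). Finally, we show that the reverse diffusion forgets its prior at the rate $2\gap(\cW)$ for every non-degenerate Lindbladian (Corollary \ref{cor: prior}). This rate was obtained in \cite{vr} for the depolarizing channel.

Section \ref{sec: qsd} sets up the notation and Section \ref{sec: purification} relates the gap to purification. Section \ref{sec: low} treats qubits and qutrits, and Section \ref{sec: four} the higher dimensions. Section \ref{sec: prior} returns to the reverse diffusion, and Section \ref{sec: discussion} lists what remains open. The longer proofs are in Appendices \ref{app: sandwich}-\ref{app: prior}.

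\paragraph{Comparison with earlier work on the ergodicity of quantum trajectories.}
The closest results are those of Benoist, Fraas, Pautrat and Pellegrini \cite{bfpp1,bfpp2}. Under an ergodicity assumption and a purification assumption, they prove exponential convergence in Wasserstein distance, at an unspecified rate. We take from them the measure of purification $\E\|\wedge^2G_t\|$ and the idea of approximating the state by a leading singular vector. In discrete time, Benoist, Hautec\oe ur and Pellegrini \cite{bhp} use the same quantity to prove quasi-compactness. Proposition \ref{prop: sandwich} refines these arguments by identifying the slower part of the spectrum with that of $\cL$. Bompais, Amini, Garrahan and Gu\c{t}\u{a} \cite{bagg} give a purification rate as an optimization problem involving products of Kraus operators, which reduces to a determinant for a qubit. These works treat one model at a time. We know of no earlier lower bound in terms of the Lindblad gap alone, and ours need no purification assumption.

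On the negative side, it is known that trajectories can move by random unitaries between dark subspaces and never purify \cite{mk,bps}, and that strong monitoring produces jumps \cite{bbt}. Our example uses the second effect to imitate the first. Ippoliti and Ho \cite{ih} relate slow purification to slow relaxation of higher moments in many-body circuits. In Theorem \ref{thm: four} the separation is unbounded at a fixed dimension, the smallest possible one, and it concerns the spectrum of an elliptic operator.

\section{Quantum state diffusion}\label{sec: qsd}
We write a Lindbladian on $\C^d$, $d\ge2$, as
\begin{align}
    \cL(\rho) = K\rho+\rho K^\dagger+\sum_kL_k\rho L_k^\dagger,\qquad K := -iH-\frac12\sum_kL_k^\dagger L_k .
\end{align}
Its gap, $\gap(\cL)$, is minus the largest real part of an eigenvalue of $\cL$ on traceless matrices. Quantum state diffusion is the It\^o equation for a rank-one projector $\psi$,
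\begin{align}
    d\psi = \cL(\psi)\,dt+\sum_k\Big((L_k-l_k)\psi\,d\xi_k+\psi(L_k-l_k)^\dagger d\xi_k^*\Big),\qquad l_k := \langle L_k\rangle .
    \label{eq: qsd}
\end{align}
Here $\langle O\rangle := \tr(O\psi)$, and the complex Wiener processes satisfy $d\xi_jd\xi_k^* = \delta_{jk}dt$ and $d\xi_jd\xi_k=0$. We denote the generator by $\cW$ and the transition operator by $P_t$. Linear observables evolve by $P_t\langle O\rangle = \langle e^{t\cL^\dagger}O\rangle$, and adding two Lindbladians adds their generators. For any $\alpha_k\in\C$, the change of gauge
\begin{align}
    L_k\to L_k-\alpha_k,\qquad K\to K+\sum_k\Big(\alpha_k^*L_k-\frac12|\alpha_k|^2\Big)
    \label{eq: gauge}
\end{align}
affects neither $\cL$ nor \eqref{eq: qsd}.

\paragraph{Linear form.} Let $G_t$ solve
\begin{align}
    dG_t = KG_t\,dt+\sum_kL_kG_t\,d\xi_k,\qquad G_0=I .
    \label{eq: linear}
\end{align}
This matrix is invertible, it has independent multiplicative increments, and both $G_t$ and $G_t^{-1}$ have moments of all orders. We have $\E G_t = e^{tK}$ and $\E[G_t\rho G_t^\dagger] = e^{t\cL}\rho$. For a unit vector $v$ with ray $[v]$, Girsanov's theorem gives the standard representation \cite{bg,bfpp2}
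\begin{align}
    P_tf([v]) = \E\Big[\|G_tv\|^2f([G_tv])\Big].
    \label{eq: representation}
\end{align}
Because $d\xi_jd\xi_k=0$, holomorphic functions of $G_t$ obey the ordinary chain rule. In particular the exterior square $\wedge^2G_t$ solves an equation of the form \eqref{eq: linear} on $\wedge^2\C^d$, with coefficients $\hat K$ and $\hat L_k$, where $\hat X$ is the restriction of $X\otimes I+I\otimes X$. Its operator norm is the product of the two largest singular values of $G_t$.

\paragraph{The gap of the diffusion.} We equip $\mathbb{CP}^{d-1}$ with the Fubini-Study probability measure $m$ and the geodesic distance, given for unit vectors by $\sin\dist([u],[v]) = \|u\wedge v\|$. For a real function, $\Lip f$ is its Lipschitz constant and $\osc f := \max f-\min f$.

\begin{definition}[Gap of the diffusion]\label{def: gap}
Let $w(t) := \sup\{\osc P_tf:\Lip f\le1\}$, which is the largest Wasserstein-1 distance between two ensembles after a time $t$. We set $\gap(\cW) := -\limsup_{t\to\infty}t^{-1}\log w(t)$.
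\end{definition}

We call $\cL$ \emph{non-degenerate} if the $L_k$ and the identity span all $d\times d$ matrices. This is the generic case, and in it Definition \ref{def: gap} gives the usual spectral gap. Indeed, $\cW$ is then elliptic, so $P_t$ has a smooth positive kernel and a unique stationary density $p_\infty>0$. The spectrum of $\cW$ consists of a simple eigenvalue $\mu_1=0$ and eigenvalues $\mu_2,\mu_3,\dots$ with negative real parts, which we list in decreasing order of real part, with algebraic multiplicity. Let $a(t)$ be the norm of $P_t$ on the functions of mean zero in $L^2(p_\infty dm)$. Since $P_1$ is bounded from $L^2$ to Lipschitz functions, $w(t+1)\le Ca(t)$ and $a(t+1)\le Cw(t)$. Hence
\begin{align}
    \gap(\cW) = -\lim_{t\to\infty}\frac1t\log a(t) = -\mathrm{Re}\,\mu_2 .
    \label{eq: spectral gap}
\end{align}

\section{The gap and the purification rate}\label{sec: purification}
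If $G_t$ had rank one, the final state in \eqref{eq: representation} would not depend on $v$. Only the weight $\|G_tv\|^2$ would, so $P_tf$ would be a linear observable for every $f$. The distance from this situation is measured by the purification rate \cite{bfpp1,bfpp2}
\begin{align}
    \kappa := -\lim_{t\to\infty}\frac1t\log\E\|\wedge^2G_t\| ,
\end{align}
where the limit exists by submultiplicativity. Every function approaches the space of linear observables at the rate $\kappa$, and within this space the Lindbladian takes over. Appendix \ref{app: sandwich} makes this precise.

\begin{proposition}[Gap and purification]\label{prop: sandwich}
In every dimension and in every gauge,
\begin{align}
    \min\big\{\gap(\cL),\kappa\big\}\le\gap(\cW)\le\gap(\cL).
\end{align}
\end{proposition}

It remains to decide whether a system can relax quickly while being purified slowly.

\section{Qubits and qutrits}\label{sec: low}
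\subsection{The qubit}\label{subsec: qubit}
For $d=2$ we choose the gauge in which the $L_k$ are traceless, and set $\Gamma := \sum_k\tr L_k^\dagger L_k$. Then $\wedge^2G_t = \det G_t = e^{t\tr K}$ is not random, and $\kappa = \Gamma/2$. The trace of $\cL$ as a linear map is $4\,\mathrm{Re}\tr K+\sum_k|\tr L_k|^2 = -2\Gamma$. It is the sum of the three eigenvalues on traceless matrices, so
\begin{align}
    \gap(\cL)\le\frac{2\Gamma}3 = \frac43\,\kappa .
\end{align}
Proposition \ref{prop: sandwich} therefore gives $c_2\ge3/4$.

To see that nothing is lost, take $H=0$, $L_1=|0\rangle\langle0|$ and $L_2=|0\rangle\langle1|$. This is the reset channel $\cL(\rho) = \tr(\rho)|0\rangle\langle0|-\rho$, whose gap is one. The components of $G_tv=(x_t,y_t)$ obey
\begin{align*}
    dx_t = -\tfrac12x_t\,dt+x_t\,d\xi_1+y_t\,d\xi_2,\qquad y_t = e^{-t/2}y_0 .
\end{align*}
Averaging over $\xi_2$ gives $\E[x_t\,|\,\xi_1] = x_0e^{\xi_1(t)-t/2}$. Since $\mathrm{Re}\,\xi_1(t)$ has variance $t/2$, Jensen's inequality gives $\E|x_t|\ge|x_0|e^{-t/4}$. For the Lipschitz function $f(\psi) = |\langle0|\psi|1\rangle|$ we obtain
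\begin{align*}
    P_tf([v]) = \E|x_ty_t|\ge|x_0y_0|\,e^{-3t/4},
\end{align*}
whereas $P_tf$ vanishes at the state $|0\rangle$. Thus $\gap(\cW)\le3/4$, and we have proved the following.

\begin{theorem}[Qubits]\label{thm: qubit}
Every qubit Lindbladian satisfies $\gap(\cW)\ge\frac34\gap(\cL)$, with equality for the reset channel. Hence $c_2=3/4$.
\end{theorem}

The same argument shows that the two gaps are equal whenever $\gap(\cL)\le\Gamma/2$. The slow function in the example is not smooth, and for smooth eigenfunctions one can differentiate once more. This gives a second criterion, proved in Appendix \ref{app: normal}.

\begin{proposition}[Equal gaps]\label{prop: normal}
Let $\cL$ be a non-degenerate qubit Lindbladian whose restriction to traceless matrices is normal for the Hilbert-Schmidt inner product. Then $\gap(\cW)=\gap(\cL)$.
\end{proposition}

This covers, for instance, a thermal qubit with emission, absorption and dephasing at arbitrary positive rates.

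\subsection{The qutrit}\label{subsec: qutrit}
We call a linear equation \eqref{eq: linear} on $\C^n$ \emph{dissipative} if its coefficients satisfy
\begin{align}
    K+K^\dagger+\sum_kL_k^\dagger L_k\le0 .
    \label{eq: dissipative}
\end{align}
This says that $\|G_tv\|^2$ is a supermartingale for every $v$. A Lindbladian gives equality, but the equation for $\wedge^2G_t$ need not be dissipative. Writing $L_k=A_k+iB_k$ with Hermitian $A_k$ and $B_k$, we find on $\wedge^2\C^d$
\begin{align}
    \hat K+\hat K^\dagger+\sum_k\hat L_k^\dagger\hat L_k = \sum_k\big(L_k^\dagger\otimes L_k+L_k\otimes L_k^\dagger\big) = 2\sum_k\big(\wedge^2A_k+\wedge^2B_k\big).
\end{align}
The gauge \eqref{eq: gauge} shifts each $A_k$ and each $B_k$ by an arbitrary real number. If a Hermitian $3\times3$ matrix has eigenvalues $a_1\ge a_2\ge a_3$, its exterior square has eigenvalues $a_1a_2$, $a_1a_3$ and $a_2a_3$. None of them is positive once $a_2=0$.

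\begin{lemma}[Middle eigenvalue gauge]\label{lem: gauge}
Let $d=3$, and choose the gauge in which every $A_k$ and every $B_k$ has middle eigenvalue zero. Then the equation for $\wedge^2G_t$ is dissipative.
\end{lemma}

In this gauge, for a unit vector $\omega\in\wedge^2\C^3$, the norm $\|\wedge^2G_T\,\omega\|$ has second moment at most one. If its mean is close to one, it is nearly constant. But $\wedge^2G_T\,\omega$ is a holomorphic function of the noise, and Liouville's theorem suggests that the vector itself is then nearly constant. We need this uniformly in the coefficients, which is the content of the next lemma.

\begin{lemma}[Rigidity]\label{lem: rigidity}
For every $n\ge1$ and $\delta>0$ there is $\varepsilon=\varepsilon(n,\delta)\in(0,1)$ with the following property. For every dissipative equation on $\C^n$, every $T>0$ and every unit vector $v$,
\begin{align}
    \E\|G_Tv\|\ge1-\varepsilon\quad\Longrightarrow\quad\|e^{TK}v\|\ge1-\delta .
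\end{align}
\end{lemma}

The proof, in Appendix \ref{app: rigidity}, is an induction on the number of fast modes. We also need to pass from eigenvalues to norms without a prefactor that depends on the eigenvectors. Let $\Phi$ be a contraction of an $n$-dimensional normed space, with spectral radius $\varrho$. The coefficients of its characteristic polynomial are bounded by $\binom nj\varrho^j$, so the Cayley-Hamilton theorem gives
\begin{align}
    \|\Phi^n\|\le(1+\varrho)^n-1 .
    \label{eq: cayley}
\end{align}
Sharper bounds of this type can be found in \cite{srw}.

Now let $\cL$ be a qutrit Lindbladian with $g:=\gap(\cL)>0$, in the gauge of Lemma \ref{lem: gauge}, and put $T:=24/g$. We apply \eqref{eq: cayley} to $\Phi=e^{3\cL/g}$ on the eight-dimensional space of traceless Hermitian matrices, with the trace norm. Since $(1+e^{-3})^8<3/2$,
\begin{align}
    \|e^{T\cL}X\|_1\le\tfrac12\|X\|_1\qquad\text{for all traceless Hermitian }X.
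    \label{eq: half}
\end{align}
Let $\varepsilon:=\varepsilon(3,1/10)$, and suppose that $\E\|\wedge^2G_T\,\omega\|\ge1-\varepsilon$ for some unit vector $\omega$. Lemma \ref{lem: rigidity} gives $\|\wedge^2e^{TK}\|\ge0.9$. As $e^{TK}$ is a contraction, it has two singular values in $[0.9,1]$. Let $\psi_1,\psi_2$ be the projectors on the corresponding right singular vectors. The matrices $e^{TK}\psi_ie^{TK^\dagger}$ have orthogonal ranges and traces at least $0.81$. The differences
\begin{align*}
    e^{T\cL}\psi_i-e^{TK}\psi_ie^{TK^\dagger} = \E\big[(G_T-e^{TK})\psi_i(G_T-e^{TK})^\dagger\big]
\end{align*}
are positive, with traces at most $0.19$. Hence $\|e^{T\cL}(\psi_1-\psi_2)\|_1\ge1.62-0.38>1$, which contradicts \eqref{eq: half}.

So $\E\|\wedge^2G_T\,\omega\|\le(1-\varepsilon)\|\omega\|$ for all $\omega$. Using the independence of the increments and summing over a basis of $\wedge^2\C^3$, we get $\E\|\wedge^2G_{jT}\|\le3(1-\varepsilon)^j$ for all $j$. Therefore $\kappa\ge\varepsilon g/24$, and Proposition \ref{prop: sandwich} gives our second theorem.

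\begin{theorem}[Qutrits]\label{thm: qutrit}
There is a universal constant $c>0$ such that every qutrit Lindbladian satisfies $\gap(\cW)\ge c\,\gap(\cL)$. One can take $c=\varepsilon(3,1/10)/24$.
\end{theorem}

\section{Dimension four and above}\label{sec: four}
\subsection{A switch and a memory}\label{subsec: model}
Lemma \ref{lem: gauge} has no analogue for the jump operator $\mathrm{diag}(0,0,1,1)$, and we build the example around it. Write $\C^d=(\C^2\otimes\C^2)\oplus\C^{d-4}$. We call the first qubit the switch and the second the memory, and set $Q_a:=|a\rangle\langle a|\otimes I$. For a large parameter $\nu$, let
\begin{align}
    H = I\otimes\sigma_z,\qquad L_0=\sqrt\nu\,Q_1,\qquad L_1=|1\rangle\langle0|\otimes I,\qquad L_2=|0\rangle\langle1|\otimes\sigma_x ,
    \label{eq: model}
\end{align}
all extended by zero to $\C^{d-4}$. For each basis vector $|j\rangle$ of $\C^{d-4}$ we add the jump operator $\sqrt2\,|00\rangle\langle j|$, which empties that level. Call the result $\cL^0_\nu$.

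To make it non-degenerate we add the jump operators $\nu^{-1/2}\sigma_k$, where the $\sigma_k$ form a basis of the traceless Hermitian $d\times d$ matrices with $\tr\sigma_j\sigma_k=2\delta_{jk}$. This defines $\cL_\nu$, with diffusion generator $\cW_\nu$. By \cite[Section 5.1]{vr}, the added depolarizing term acts as $-2d/\nu$ on traceless matrices. Its generator is $\nu^{-1}\Delta$, with $\Delta$ the Laplace-Beltrami operator of the Hilbert-Schmidt metric.

The Lindblad gap is easily found, because $\cL^0_\nu$ is block triangular. The blocks that involve $\C^{d-4}$ decay at rates at least $3/2$, and the coherences of the switch at the rate $1+\nu/2$. The two diagonal blocks obey
\begin{align*}
    \dot\rho_0 = -i[\sigma_z,\rho_0]-\rho_0+\sigma_x\rho_1\sigma_x,\qquad\dot\rho_1 = -i[\sigma_z,\rho_1]-\rho_1+\rho_0 .
\end{align*}
Their components along $I$ give the eigenvalues $0$ and $-2$, and those along $\sigma_z$ give $-1\pm i$. The four remaining components give $((\lambda+1)^2+4)^2=1$, that is $\lambda=-1\pm i\sqrt3$ and $\lambda=-1\pm i\sqrt5$. Hence
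\begin{align}
    \gap(\cL_\nu) = 1+\frac{2d}\nu .
\end{align}

Informally, for large $\nu$ the switch flips at the times of a Poisson process. The memory undergoes rotations about the $z$ axis, interrupted by flips $\sigma_x$. These average its Bloch vector to zero, but they conserve the square of its $z$ component.

\subsection{From slow relaxation to a small gap}\label{subsec: trace}
An almost conserved function is not enough for our purpose. Since $\cW_\nu$ need not be self-adjoint, a long transient could be followed by a fast decay. We use instead the trace of $P_t$, which depends only on the eigenvalues. It can also be expressed through the fixed points of the random map $[v]\mapsto[G_tv]$, as in the formula of Atiyah and Bott \cite{ab}. Only one inequality is needed.

\begin{lemma}[Two bounds on the trace]\label{lem: trace}
\leavevmode
\begin{enumerate}
    \item For a non-degenerate Lindbladian and $t>0$, the eigenvalues $\lambda_1,\dots,\lambda_d$ of $G_t$ are almost surely distinct, and
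    \begin{align}
        \Tr P_t\ge\E\sum_{j=1}^d\frac{|\lambda_j|^2}{\prod_{i\neq j}|1-\lambda_i/\lambda_j|^2}.
        \label{eq: fixed points}
    \end{align}
    \item For $\cL_\nu$ with $\nu\ge1$, and $t\ge1$, we have $\Tr P_t\le1+C\nu^{2(d-1)}e^{-(t-1)\gap(\cW_\nu)}$, where $C$ depends only on $d$.
\end{enumerate}
\end{lemma}

The right-hand side of \eqref{eq: fixed points} is large when the two leading eigenvalues nearly collide. The unitary applied to the memory lies in a one-dimensional group, so it comes within $\theta$ of $\pm I$ with a probability of order $\theta$. The integrand is then of order $\theta^{-2}$, so the trace stays large as long as the switch behaves classically.

\begin{lemma}[The trace stays large]\label{lem: large trace}
Let $d\ge4$ and $T:=\nu/\log^3\nu$. For all sufficiently large $\nu$ there is $t\in[T,T+\pi]$ such that the diffusion of $\cL_\nu$ satisfies $\Tr P_t\ge2$.
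\end{lemma}

Both lemmas are proved in Appendix \ref{app: trace}. Together they give $e^{(T-1)\gap(\cW_\nu)}\le C\nu^{2(d-1)}$, which is the following statement.

\begin{theorem}[No comparison for $d\ge4$]\label{thm: four}
For every $d\ge4$ there is a constant $C_d$ such that, for all sufficiently large $\nu$, the non-degenerate Lindbladian $\cL_\nu$ satisfies
\begin{align}
    \gap(\cL_\nu)\ge1,\qquad0<\gap(\cW_\nu)\le C_d\,\frac{\log^4\nu}{\nu}.
\end{align}
In particular $c_d=0$, even if the infimum is restricted to elliptic generators.
\end{theorem}

\section{Starting from the stationary prior}\label{sec: prior}
Let $\cL$ be non-degenerate, and let $p_t$ be the density of the forward ensemble. Run the backward equation of \cite{bgg,vr} for a time $T$ with the exact score, but start it from $p_\infty$ in place of $p_T$. By Bayes' rule its output has the density \cite[Section 5.2]{vr}
\begin{align}
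    \hat p_0 = p_0\cdot P_T\Big(\frac{p_\infty}{p_T}\Big).
    \label{eq: output}
\end{align}
The semigroup damps the error twice, once through $p_T$ and once through $P_T$. For the depolarizing channel, this doubling was found in \cite{vr} from reversibility and the explicit spectrum. Appendix \ref{app: prior} shows that neither is needed for the exponent.

\begin{corollary}[Forgetting the stationary prior]\label{cor: prior}
For every non-degenerate Lindbladian,
\begin{align}
    -\lim_{T\to\infty}\frac1T\log\,\sup_{p_0}\mathrm{TV}(\hat p_0,p_0) = 2\gap(\cW),
    \label{eq: prior rate}
\end{align}
where the supremum is over smooth positive densities. This rate is at least $\frac32\gap(\cL)$ for $d=2$ and at least $2c_3\gap(\cL)$ for $d=3$. For each $d\ge4$ it can be arbitrarily small while $\gap(\cL)\ge1$.
\end{corollary}

\section{Discussion}\label{sec: discussion}
The Lindblad gap determines the relaxation rate of quantum state diffusion up to a constant for qubits and qutrits (Theorems \ref{thm: qubit} and \ref{thm: qutrit}), and in no higher dimension (Theorem \ref{thm: four}). The obstruction is a classical bit carried next to a qubit, which first fits in dimension four. From two qubits on, a fast master equation does not by itself make a good forward process for a generative model. By Proposition \ref{prop: sandwich}, a fast master equation together with fast purification is enough for the exponent in Corollary \ref{cor: prior}.

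Two quantitative questions are not settled here. First, Lemma \ref{lem: rigidity} is proved by contradiction, so we obtain no numerical value for $c_3$. Second, the qubit Lindbladian that attains $3/4$ is degenerate. For non-degenerate qubits we know that the ratio of the gaps lies in $[3/4,1]$, and that it equals one under either criterion of \S\ref{subsec: qubit}. We do not know whether it always equals one.

\appendix

\section{Proof of Proposition \ref{prop: sandwich}}\label{app: sandwich}
We split $P_tf$ into a linear observable and a remainder. The remainder is estimated in the Lipschitz seminorm, so that the splitting can be iterated.

\begin{proof}
The upper bound follows by restricting Definition \ref{def: gap} to linear observables.

For the lower bound, fix an invertible matrix $G$ with singular values $s_1\ge s_2\ge\dots$ and leading left singular vector $e$. Let $\Lip f\le1$, and for unit vectors $v$ define
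\begin{align*}
    r_G([v]) := \|Gv\|^2\big(f([Gv])-f([e])\big).
\end{align*}
Since $\|Gv\wedge e\|\le s_2$, the bracket is at most $\frac\pi2s_2/\|Gv\|$ in absolute value. Let $v$ move with a unit velocity $\dot v$ orthogonal to $v$. Then $\|Gv\|^2$ changes at a rate at most $2s_1\|Gv\|$, and $[Gv]$ moves with the speed
\begin{align*}
    \frac{\|Gv\wedge G\dot v\|}{\|Gv\|^2}\le\frac{s_1s_2}{\|Gv\|^2}.
\end{align*}
The product rule gives $\Lip r_G\le(1+\pi)s_1s_2$. Choose the vector $e=e_t$ as a measurable function of $G_t$. Then \eqref{eq: representation} gives, for every real Lipschitz $f$,
\begin{align}
    P_tf = \langle O\rangle+r,\qquad O:=\E\big[f([e_t])\,G_t^\dagger G_t\big],\qquad\Lip r\le(1+\pi)\,\E\|\wedge^2G_t\|\,\Lip f .
    \label{eq: splitting}
\end{align}
As $\E[G_t^\dagger G_t]=I$, the spectrum of $O$ lies in $[\min f,\max f]$. So $O$ is within $\frac\pi2\Lip f$ of a multiple of the identity.

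Take $0<b<\min\{\gap(\cL),\kappa\}$; if there is no such $b$, there is nothing to prove. Choose $T$ with $(1+\pi)\E\|\wedge^2G_T\|\le e^{-bT}$. Starting from $f_0=f$ with $\Lip f\le1$, use \eqref{eq: splitting} to write $P_Tf_j=\langle O_j\rangle+f_{j+1}$. Then $\Lip f_j\le e^{-bjT}$ and
\begin{align*}
    P_{nT}f = f_n+\sum_{j=0}^{n-1}\big\langle e^{(n-1-j)T\cL^\dagger}O_j\big\rangle .
\end{align*}
Modulo multiples of the identity, $e^{t\cL^\dagger}$ has norm at most $Ce^{-bt}$. Each of the $n+1$ terms therefore has oscillation at most $C'e^{-bnT}$, with $C'$ independent of $n$ and $f$. Since $w$ is non-increasing, $\gap(\cW)\ge b$.
\end{proof}

\section{Proof of Proposition \ref{prop: normal}}\label{app: normal}
The second holomorphic derivative annihilates linear observables. On $\C^2$ it is a classical intertwining operator for $SL(2,\C)$ \cite{ggv}, so its evolution has a simple form.

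\begin{proof}
We use the traceless gauge, and write $g:=\gap(\cL)$. For a smooth complex function $f$, let $F(v):=\|v\|^2f([v])$ on $\C^2\setminus\{0\}$, so that $F(zv)=|z|^2F(v)$. Let $\partial^2F$ be the matrix of its second holomorphic derivatives. Differentiating Euler's identity $\sum_iv_i\partial_iF=F$ shows that $v$ lies in the kernel of $\partial^2F(v)$. Hence
\begin{align*}
    \partial^2F(v)[u,u] = S_F(v)\det(v,u)^2
\end{align*}
for a smooth function $S_F$, and homogeneity gives $|S_F(v)|\le C\|v\|^{-2}$. By \eqref{eq: representation}, $P_tf$ corresponds to $F_t(v)=\E F(G_tv)$. Differentiating under the expectation,
\begin{align*}
    S_{F_t}(v) = \E\big[(\det G_t)^2S_F(G_tv)\big],\qquad|S_{F_t}(v)|\le C\,\E\big[e^{-\Gamma t}\|G_tv\|^{-2}\big].
\end{align*}
Let $\psi$ be the projector on $G_tv$. The process $N:=\|G_tv\|^2$ satisfies $dN=N\sum_k(l_k\,d\xi_k+l_k^*\,d\xi_k^*)$. By It\^o's formula, $e^{-\Gamma t}N^{-1}$ has the drift $-q(\psi)\,e^{-\Gamma t}N^{-1}$, where
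\begin{align*}
    q(\psi) = \Gamma-2\sum_k|l_k|^2 = \sum_k\Big(|\langle\psi|L_k|\psi^\perp\rangle|^2+|\langle\psi^\perp|L_k|\psi\rangle|^2\Big) = -\frac{\tr\big(X\cL(X)\big)}{\tr X^2},\qquad X:=2\psi-I .
\end{align*}
Normality gives $q\ge g$, and so $|S_{F_t}(v)|\le Ce^{-gt}$ for unit vectors $v$.

Now let $\cW f=\mu f$ with $\mathrm{Re}\,\mu>-g$. The function $f$ is smooth by ellipticity, and $S_{F_t}=e^{\mu t}S_F$ forces $S_F=0$. The same applies to the complex conjugate of $f$. All third derivatives of $F$ therefore vanish, and by homogeneity $F(v)=\langle v|O|v\rangle$ for a matrix $O$. Then $\cL^\dagger O=\mu O$, so $O$ is a multiple of the identity and $f$ is constant. By \eqref{eq: spectral gap}, $\gap(\cW)\ge g$.
\end{proof}

\section{Proof of Lemma \ref{lem: rigidity}}\label{app: rigidity}
The coefficients do not range over a compact set, so we cannot take a limit of the equations. We choose a counterexample with as few fast modes as possible, and show that its trajectories avoid these modes. Its slow part then converges to a bounded solution of a linear equation, to which Liouville's theorem applies.

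\begin{proof}
Write $v_t:=G_tv$. By \eqref{eq: dissipative}, $\|v_t\|^2$ and $\|v_t\|$ are supermartingales, and $e^{tK}$ is a contraction. Call a sequence of dissipative equations on $\C^n$, unit vectors $v$ and times $T$ \emph{bad} if
\begin{align*}
    \E\|v_T\|\to1,\qquad\limsup\|e^{TK}v\|<1 .
\end{align*}
We omit the index of the sequence, and constants are independent of it. We must show that no bad sequence exists.

Let $r_1,\dots,r_n\ge0$ be minus the real parts of the eigenvalues of $K$. Any bad sequence has a subsequence along which each $r_iT$ converges in $[0,\infty]$. We call the mode $i$ \emph{fast} if $r_iT\to\infty$, and \emph{slow} otherwise. Among all such bad sequences, choose one with the smallest number of fast modes, and rescale time so that $T=1$. For any stopping times $\sigma\le1$, optional stopping gives
\begin{align}
    \E\big(\|v_\sigma\|-1\big)^2\le2\big(1-\E\|v_1\|\big)\to0 .
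    \label{eq: norm one}
\end{align}

\emph{Step 1: slow and fast subspaces.} Let $\mathcal S$ and $\mathcal F$ be the sums of the slow and of the fast generalized eigenspaces of $K$. Let $\Pi$ be the projection on $\mathcal S$ along $\mathcal F$; it commutes with $K$. The compression of $-(K+K^\dagger)/2$ to $\mathcal S$ is positive. Its trace is the sum of the slow rates, which is at most a constant $R$. Hence
\begin{align}
    \|e^{tK}x\|\ge e^{-Rt}\|x\|,\qquad x\in\mathcal S,\ t\ge0 .
    \label{eq: slow}
\end{align}
If there are no fast modes, $\Pi=I$. Otherwise let $r\to\infty$ be the smallest fast rate. By \eqref{eq: cayley},
\begin{align}
    \|e^{tK}y\|\le\varphi(rt)\|y\|,\qquad y\in\mathcal F,\qquad\varphi(s):=(1+e^{-s/n})^n-1 .
    \label{eq: fast}
\end{align}
At $t=r^{-1/2}$ these two bounds give, for every vector $u$,
\begin{align*}
    \|u\|\ge\|e^{tK}u\|\ge(1-o(1))\|\Pi u\|-o(1)\big(\|u\|+\|\Pi u\|\big).
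\end{align*}
So $\|\Pi\|\le1+o(1)$. A non-zero projection is at distance $(\|\Pi\|^2-1)^{1/2}$ from the orthogonal projection on its range. Thus $\Pi$ is orthogonal up to $o(1)$.

\emph{Step 2: the trajectory stays near $\mathcal S$.} We claim that for every fixed $t_0<1$ and any stopping times $\sigma\le t_0$,
\begin{align}
    \E\|v_\sigma-\Pi v_\sigma\|^2\to0 .
    \label{eq: stays slow}
\end{align}
We may assume that there are fast modes. Fix $\theta\in(0,1)$, choose $s>0$ with $\varphi(s)\le\theta/4$, and set $\tau:=s/r\to0$. By \eqref{eq: fast}, every unit vector $u$ with $\|\Pi u\|\le1-\theta$ satisfies $\|e^{\tau K}u\|\le1-\theta/2$.

Suppose that $\E\|G_\tau u\|\to1$ along a subsequence, for some choice of such vectors. This would be a bad sequence with the time $\tau$. The slow modes remain slow for it, and the mode with rate $r$ becomes slow because $r\tau=s$. This contradicts minimality. So there is $c>0$ such that eventually $\E\|G_\tau u\|\le1-c$ for all such $u$.

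Let $E$ be the event $\|\Pi v_\sigma\|\le(1-\theta)\|v_\sigma\|$. Eventually $\sigma+\tau\le1$, and the strong Markov property gives
\begin{align*}
    \E\|v_1\|\le\E\|v_{\sigma+\tau}\|\le1-c\,\E\big[\|v_\sigma\|\,\mathbf 1_E\big].
\end{align*}
Together with \eqref{eq: norm one}, this shows that $\mathbb P(E)\to0$ and $\E[\|v_\sigma\|^2\mathbf 1_E]\to0$. Outside $E$, Step 1 gives $\|v_\sigma-\Pi v_\sigma\|^2\le(2\theta+o(1))\|v_\sigma\|^2$. As $\theta$ is arbitrary, \eqref{eq: stays slow} follows.

Taking $\sigma=0$ shows that $v-\Pi v\to0$, so $\mathcal S\ne\{0\}$. By \eqref{eq: slow}, $\|e^{t_0K}v\|\le e^{R(1-t_0)}\|e^Kv\|+o(1)$. We can therefore fix $t_0\in(0,1)$ with
\begin{align}
    \limsup\|e^{t_0K}v\|<1 .
    \label{eq: to contradict}
\end{align}

\emph{Step 3: a limit process.} Identify $\mathcal S$ isometrically with a fixed space $\C^j$, and set
\begin{align*}
    X_t:=e^{-tK}\Pi v_t,\qquad\text{so that}\qquad dX_t=\sum_ke^{-tK}\Pi L_kv_t\,d\xi_k .
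\end{align*}
Both $X$ and $XX^{\mathsf T}$ are martingales, the latter because $d\xi_kd\xi_l=0$. By \eqref{eq: slow}, $e^{-tK}\Pi$ is uniformly bounded for $t\le2$. For stopping times $\sigma\le t_0$ and $h\le1$, the conditional mean of $v_{\sigma+h}$ is $e^{hK}v_\sigma$. Using \eqref{eq: slow} and \eqref{eq: stays slow} in the last step, we get
\begin{align}
    \E\|X_{\sigma+h}-X_\sigma\|^2\le C\,\E\|v_{\sigma+h}-e^{hK}v_\sigma\|^2\le C\,\E\big[\|v_\sigma\|^2-\|e^{hK}v_\sigma\|^2\big]\le C'h+o(1).
    \label{eq: increments}
\end{align}
Aldous's criterion \cite{aldous} states that a sequence of processes with tight marginals is tight in the Skorokhod space if $X_{\sigma+h}-X_\sigma\to0$ in probability for all bounded stopping times $\sigma$ and all $h\to0$. It applies by \eqref{eq: increments}. Along a subsequence, $X$ therefore converges in law on $[0,t_0]$ to a process $Y$. This process is continuous, since continuous paths form a closed set, and $Y_0$ is deterministic. By \eqref{eq: norm one} and $\|X_t\|\le C\|v_t\|$, the process $Y$ is bounded by a constant, and $\|X_t\|^2$ is uniformly integrable for each $t$. So $Y$ and $YY^{\mathsf T}$ are martingales in the filtration of $Y$.

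\emph{Step 4: the limit solves a linear equation.} For $s<t\le t_0$, let $Z_{s,t}$ be the restriction to $\mathcal S$ of $e^{-tK}\Pi G_tG_s^{-1}e^{sK}$. It is independent of the past at time $s$, and its mean is the identity. As in \eqref{eq: increments}, $\E\|(Z_{s,t}-I)x\|^2\le C(t-s)\|x\|^2$ for $x\in\mathcal S$. By \eqref{eq: stays slow}, $X_t-Z_{s,t}X_s\to0$ in $L^2$.

Pass to a further subsequence along which, for all dyadic multiples $s<t$ of $t_0$, the maps
\begin{align*}
    \rho\mapsto\E\big[(Z_{s,t}-I)\rho(Z_{s,t}-I)^\dagger\big]
\end{align*}
converge. Their limits $\Theta_{s,t}$ are deterministic, completely positive and of norm at most $C(t-s)$. Uniform integrability gives
\begin{align}
    \E\big[Y_tY_t^\dagger-Y_sY_s^\dagger\,\big|\,Y_u,\,u\le s\big]=\Theta_{s,t}(Y_sY_s^\dagger).
    \label{eq: covariance}
\end{align}
Define $\Psi^N_u:=\Theta_{s,t}/(t-s)$ when $u$ lies in the dyadic interval $[s,t)$ of generation $N$, and write $u_N:=s$. The functions $\Psi^N$ are uniformly bounded. They have a weak-$*$ limit point $\Psi$ in $L^\infty$, which is completely positive for almost every $u$.

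Fix dyadic $s<t$ and a bounded function $\chi$ of the path of $Y$ up to time $s$. Summing \eqref{eq: covariance} over the intervals of generation $N$ gives, for large $N$,
\begin{align*}
    \E\big[\chi\,(Y_tY_t^\dagger-Y_sY_s^\dagger)\big]=\int_s^t\Psi^N_u\Big(\E\big[\chi\,Y_{u_N}Y_{u_N}^\dagger\big]\Big)\,du .
\end{align*}
The function $u\mapsto\E[\chi Y_uY_u^\dagger]$ is continuous, so we can pass to the limit. Hence $Y_tY_t^\dagger-\int_0^t\Psi_u(Y_uY_u^\dagger)\,du$ is a martingale. The square root of the Choi matrix provides bounded measurable Kraus operators, $\Psi_u(\rho)=\sum_kM_k(u)\rho M_k(u)^\dagger$. Together with Step 3, this says that $Y$ solves the martingale problem of
\begin{align}
    dY_u=\sum_kM_k(u)Y_u\,d\zeta_k ,
    \label{eq: limit sde}
\end{align}
with independent complex Wiener processes $\zeta_k$. The coefficients are Lipschitz in $Y$, so $Y$ has the law of the unique strong solution \cite[Chapter 5]{ks}. That solution is therefore almost surely bounded by a constant.

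\emph{Step 5: Liouville's theorem.} Let $h_k$ be bounded deterministic functions and $z\in\C$. By Girsanov's theorem there is an equivalent probability measure under which $\zeta_k$ has the drift $zh_k$. Under it, the mean of $Y$ solves
\begin{align*}
    \dot y=z\sum_kh_k(u)M_k(u)\,y,\qquad y(0)=Y_0 .
\end{align*}
Thus $y(t_0)$ is an entire function of $z$. It is bounded because $Y$ is, so it is constant. Its derivative at $z=0$ gives $\int_0^{t_0}\sum_kh_k(u)M_k(u)Y_0\,du=0$ for all $h_k$. Hence $M_k(u)Y_0=0$ almost everywhere, and uniqueness in \eqref{eq: limit sde} gives $Y_u=Y_0$ for all $u$.

It follows that $X_{t_0}-X_0\to0$ in probability. By \eqref{eq: stays slow}, $v_{t_0}-e^{t_0K}v\to0$ in probability too. Then \eqref{eq: norm one} gives $\|e^{t_0K}v\|\to1$, which contradicts \eqref{eq: to contradict}.
\end{proof}

\section{Proof of Lemmas \ref{lem: trace} and \ref{lem: large trace}}\label{app: trace}
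The first lemma computes the trace once from the kernel and once from the eigenvalues. For the second, we condition on the record of the strong measurement, which reduces the estimates to the reconstruction of a classical signal in noise.

\begin{proof}[Proof of Lemma \ref{lem: trace}]
For a non-degenerate Lindbladian, the image of $G_t$ in $PGL(d,\C)$ is an elliptic diffusion. It has a density for $t>0$, so the eigenvalues are almost surely distinct. The kernel of $P_t$ is smooth, so $P_t$ is of trace class and its trace is the integral of the kernel over the diagonal. Let $m_\eta$ be the measure of a ball of radius $\eta$. By \eqref{eq: representation},
\begin{align*}
    \Tr P_t=\lim_{\eta\to0}\E\Big[\frac1{m_\eta}\int\|G_tv\|^2\,\mathbf 1\big\{\dist([G_tv],[v])<\eta\big\}\,dm([v])\Big].
\end{align*}
For a fixed $G_t$, the domain of integration shrinks to its $d$ eigenrays. At the $j$-th one, $\|G_tv\|^2=|\lambda_j|^2$. The differential $D$ of the map $[v]\mapsto[G_tv]$ at this point is complex linear, with eigenvalues $\lambda_i/\lambda_j$, $i\ne j$. In normal coordinates $x$ the distance in the indicator is $(1+o(1))\|(I-D)x\|$, and $I-D$ has the real determinant $\prod_{i\ne j}|1-\lambda_i/\lambda_j|^2$. The expression inside the expectation thus converges almost surely to the sum in \eqref{eq: fixed points}, and Fatou's lemma gives the first part.

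For the second part, write $\cW_\nu=\nu^{-1}\Delta+\cW^0_\nu$. The generator $\cW_\nu^0$ is affine in $\nu$. It is the sum of a non-positive operator in divergence form and a real vector field whose divergence is $O(\nu)$. Integration by parts in $L^2(dm)$ gives
\begin{align*}
    \mathrm{Re}\,\langle f,\cW_\nu f\rangle\le\nu^{-1}\langle f,\Delta f\rangle+C\nu\|f\|^2 .
\end{align*}
Sum this over an orthonormal basis of an $N$-dimensional invariant subspace on which $\cW_\nu$ has the eigenvalues $\mu_1,\dots,\mu_N$. The left-hand side becomes $\sum_{j\le N}\mathrm{Re}\,\mu_j\ge N\,\mathrm{Re}\,\mu_N$. By the min-max principle, the sum of the terms $\langle f,\Delta f\rangle$ is at most the sum of the $N$ largest eigenvalues of $\Delta$. Weyl's law in real dimension $2(d-1)$ then yields, after enlarging $C$,
\begin{align*}
    \mathrm{Re}\,\mu_N\le C\nu-c\,\nu^{-1}N^{1/(d-1)} .
\end{align*}
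Since $\mathrm{Re}\,\mu_N\le0$ and $\nu\ge1$, it follows that $\sum_Ne^{\mathrm{Re}\,\mu_N}\le\sum_Ne^{\mathrm{Re}\,\mu_N/\nu}\le C'\nu^{2(d-1)}$. By Lidskii's theorem \cite{simon}, the trace of a trace class operator is the sum of its eigenvalues. So for $t\ge1$,
\begin{align*}
    \Tr P_t=1+\sum_{N\ge2}e^{t\mu_N}\le1+e^{-(t-1)\gap(\cW_\nu)}\sum_{N\ge2}e^{\mathrm{Re}\,\mu_N},
\end{align*}
which proves the second part.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem: large trace}]
Throughout, $\|\cdot\|_2$ is the Hilbert-Schmidt norm, and $o(1)$ refers to $\nu\to\infty$, uniformly in $t\in[T,T+\pi]$. Let $G_t$ and $G^0_t$ solve \eqref{eq: linear} for $\cL_\nu$ and $\cL^0_\nu$, with the same noises for their common jump operators.

\emph{Step 1: removing the depolarizing noise.} We have $\sum_k\sigma_k^2=2bI$ with $b=(d^2-1)/d$. Averaging $G_t$ over the depolarizing noises therefore gives $e^{-bt/\nu}G^0_t$. Since $\E\|G_t\|_2^2=\E\|G^0_t\|_2^2=d$,
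\begin{align}
    \E\|G_t-G^0_t\|_2^2=2d\,(1-e^{-bt/\nu})=o(1).
    \label{eq: remove depol}
\end{align}

\emph{Step 2: a classical switch.} Let $V_t:=G^0_t(|0\rangle\otimes I)$, a $d\times2$ matrix. For a path $s\mapsto a_s\in\{0,1\}$ with finitely many flips, let $U_t(a)$ be the unitary obtained by evolving the memory with the Hamiltonian $\sigma_z$ and applying $\sigma_x$ at each flip from $1$ to $0$. Put
\begin{align*}
    V_t(a):=|a_t\rangle\otimes U_t(a),\qquad\mathcal E(a):=\exp\Big(\sqrt\nu\int_0^ta_s\,d\xi_0(s)-\frac\nu2\int_0^ta_s\,ds\Big).
\end{align*}
We solve the equation exactly in $\xi_0$ and expand it in $\xi_1$ and $\xi_2$:
\begin{align*}
    V_t=e^{-t/2}\sum_{n\ge0}\int_{0<t_1<\dots<t_n<t}\mathcal E(a)\,V_t(a)\;d\xi_1(t_1)\,d\xi_2(t_2)\,d\xi_1(t_3)\cdots .
\end{align*}
Here $a$ starts at $0$ and flips at $t_1,\dots,t_n$, and the integrals are taken conditionally on $\xi_0$.

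The weight $e^{-t}dt_1\cdots dt_n$ is the law of a Poisson process of rate one, and $|\mathcal E(a)|^2$ is the Cameron-Martin density that gives $\xi_0$ the drift $\sqrt\nu\,a$. Let $\tilde{\mathbb P}$ be the law under which $a$ flips at rate one and $\xi_0-\sqrt\nu\int a\,ds$ is an independent complex Wiener process. For every bounded linear map $M$ on $d\times2$ matrices that depends measurably on $\xi_0$, the It\^o isometry gives
\begin{align}
    \E\|M(V_t)\|_2^2=\tilde\E\|M(V_t(a))\|_2^2 .
    \label{eq: isometry}
\end{align}
The other columns of $G_t^0$ have the same representation. For those in the range of $Q_1$, the path starts at $1$. For an extra level, the state first waits there for an exponential time of rate two, with no drift, and then moves to $|00\rangle$.

\emph{Step 3: reading the switch from the record.} Divide $[0,t]$ into equal bins of length $\tau$, with $\frac12\log^2\nu\le\nu\tau\le\log^2\nu$. Define a path $\hat a$ that equals $1$ on a bin if the increment of $\mathrm{Re}\,\xi_0$ over the bin exceeds $\sqrt\nu\,\tau/2$, and equals $0$ otherwise. It depends only on $\xi_0$.

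Under $\tilde{\mathbb P}$, a bin without a flip is misread with probability at most $e^{-\nu\tau/4}$. There are at most $\nu^2$ bins, so with probability $1-o(1)$ no such bin is misread. The probability that two flips fall in equal or adjacent bins, or that a flip falls in the first or the last bin, is $O(T\tau)=o(1)$. With probability $1-o(1)$ there are at most $2T$ flips. Outside these exceptional events, $\hat a$ has the same end values and the same flips as $a$, each displaced by at most $\tau$. Then $\|U_t(\hat a)-U_t(a)\|=O(T\tau)=o(1)$.

Let $\hat V:=V_t(\hat a)$ and $\beta:=\frac12\tr(\hat V^\dagger V_t)$, so that $\beta\hat V$ is the orthogonal projection of $V_t$ on the line spanned by $\hat V$. Apply \eqref{eq: isometry} to the complementary projection, and to the projection multiplied by the indicator of an event $A$ that depends only on $\xi_0$. This gives, uniformly in $A$,
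\begin{align}
    \E\|V_t-\beta\hat V\|_2^2=o(1),\qquad\E\big[|\beta|^2\mathbf 1_A\big]=\tilde{\mathbb P}(A)+o(1).
    \label{eq: beta}
\end{align}
For every initial basis vector, with $\tilde{\mathbb P}$-probability $1-o(1)$ the extra levels have been left and the last bin gives the correct final position of the switch. Applying the isometry to each column therefore gives also
\begin{align}
    \E\big[\|(I-Q_0)G^0_t\|_2^2\,\mathbf 1\{\hat a_t=0\}\big]=o(1).
    \label{eq: range}
\end{align}

\emph{Step 4: two eigenvalues nearly collide.} Fix $\theta\in(0,1/6)$. With $\tilde{\mathbb P}$-probability $e^{-\pi}/4+o(1)$, the number of flips in $[0,T]$ is a multiple of four and there is no flip in $[T,T+\pi]$. On this event, $a_t=0$ and $U_t(a)=e^{-i(\phi+t)\sigma_z}$ throughout $[T,T+\pi]$, for some random angle $\phi$. This matrix is within $\theta$ of $\pm I$ for a set of times of measure at least $2\theta$.

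By Fubini's theorem and Step 3, there is an absolute constant $c>0$ with the following property. For large $\nu$ we can choose a deterministic $t\in[T,T+\pi]$ such that
\begin{align*}
    A:=\big\{\hat a_t=0,\ \ \min_\pm\|U_t(\hat a)\mp I\|\le2\theta\big\}\qquad\text{satisfies}\qquad\tilde{\mathbb P}(A)\ge3c\,\theta .
\end{align*}
Consider the measure $d\mathbb Q:=|\beta|^2d\mathbb P$ and the matrix $N:=G_t/\beta$, defined $\mathbb Q$-almost everywhere. By \eqref{eq: beta}, $\mathbb Q(A)\ge3c\theta-o(1)$. Since $\int\|N\|_2^2\,d\mathbb Q\le d$, the set where $\|N\|_2^2>d/(c\theta)$ has $\mathbb Q$-measure at most $c\theta$. By \eqref{eq: remove depol}, \eqref{eq: beta} and \eqref{eq: range},
\begin{align*}
    \int_A\Big(\big\|Q_0NQ_0-|0\rangle\langle0|\otimes U_t(\hat a)\big\|_2^2+\big\|(I-Q_0)N\big\|_2^2\Big)\,d\mathbb Q=o(1).
\end{align*}
So for large $\nu$ there is a set $A'\subset A$ with $\mathbb Q(A')\ge c\theta$ on which $N$ is bounded independently of $\nu$ and is uniformly $o(1)$-close to a block matrix
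\begin{align*}
    \begin{pmatrix}U_t(\hat a)&*\\0&0\end{pmatrix}.
\end{align*}
The spectrum, counted with multiplicity, is uniformly continuous on bounded sets of matrices. Hence for large $\nu$, on $A'$, two eigenvalues of $N$ lie within $3\theta$ of the same number $\pm1$, and the others have modulus at most $1/2$. For the eigenvalues of $G_t=\beta N$ this means
\begin{align*}
    |\lambda_1|\ge\frac{|\beta|}2,\qquad\Big|1-\frac{\lambda_2}{\lambda_1}\Big|\le12\,\theta,\qquad\Big|1-\frac{\lambda_i}{\lambda_1}\Big|\le2\quad(i\ge3).
\end{align*}
Keeping only the term $j=1$ and the event $A'$ in \eqref{eq: fixed points}, we obtain
\begin{align*}
    \Tr P_t\ge\frac{\mathbb Q(A')}{4^{d-1}(12\,\theta)^2}\ge\frac{c}{144\cdot4^{d-1}\,\theta}.
\end{align*}
It suffices to choose $\theta$, depending only on $d$, so that the right-hand side is at least $2$.
\end{proof}

\section{Proof of Corollary \ref{cor: prior}}\label{app: prior}
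We bound the error above and below by the square of the norm $a$ of Section \ref{sec: qsd}. The lower bound uses a test function for which the error is an exact weighted square.

\begin{proof}
Let $d\mu:=p_\infty dm$, and let $P_t^\dagger$ be the adjoint of $P_t$ in $L^2(\mu)$, which is again a Markov operator. Write $p_t=p_\infty(1+\epsilon_t)$. Then $\epsilon_t=P_t^\dagger\epsilon_0$ has mean zero, and \eqref{eq: output} reads $\hat p_0=p_0\,P_Th$ with $h:=1/(1+\epsilon_T)$.

The kernel of $P_1$ with respect to $\mu$ is bounded. So $\epsilon_1$ is bounded uniformly in $p_0$, and $\sup|\epsilon_T|\le Ca(T-2)$. For large $T$ it follows that
\begin{align*}
    \osc P_Th\le Ca(T-1)\osc h\le C'a(T-2)^2 .
\end{align*}
The mean of $P_Th$ under $p_0$ is one, so $\mathrm{TV}(\hat p_0,p_0)\le C'a(T-2)^2$.

Conversely, choose a real function $\phi$ of mean zero and norm one in $L^2(\mu)$ with $\|P_{T+1}^\dagger\phi\|\ge a(T+1)/2$. Set $\epsilon_0:=cP_1^\dagger\phi$, where $c>0$ is independent of $T$ and small enough that $|\epsilon_0|\le1/2$. Then $p_0$ is a smooth positive density, $|\epsilon_T|\le1/2$, and the function $\epsilon_0/(1+\epsilon_0)$ is bounded by one. Since $\epsilon_0$ and $\epsilon_T$ have mean zero,
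\begin{align*}
    2\,\mathrm{TV}(\hat p_0,p_0)\ge\int\frac{\epsilon_0}{1+\epsilon_0}\,(p_0-\hat p_0)\,dm=-\int\epsilon_0\,P_Th\,d\mu=\int\frac{\epsilon_T^2}{1+\epsilon_T}\,d\mu\ge\frac{c^2}6\,a(T+1)^2 .
\end{align*}
Now \eqref{eq: spectral gap} gives \eqref{eq: prior rate}. The remaining statements are Theorems \ref{thm: qubit}, \ref{thm: qutrit} and \ref{thm: four}.
\end{proof}

\end{document}
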